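# A spanning forest proof of the disjunctive cause criterion for confounder selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of VanderWeele and Shpitser (2011) on confounder selection. The setting is a finite causal directed acyclic graph with independent errors and a set of measured pretreatment covariates. The theorem states that if some subset of these covariates blocks all backdoor paths, then so do the covariates that cause the treatment or the outcome, and treatment assignment is ignorable given them. The earlier proofs known to us cut and rejoin paths, or cite a result that is proved in this way. We instead delete edges until a forest remains, and use the uniqueness of paths in a forest. The argument needs no case distinctions and no earlier result about causal diagrams.

**Keywords:** Causal inference; confounding; d-separation; directed acyclic graphs; spanning forests

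## 1. Introduction

Adjusting for a pretreatment covariate can introduce bias as well as remove it. VanderWeele and Shpitser (2011) proposed adjusting for those measured pretreatment covariates that cause the treatment, the outcome, or both. They showed that this "disjunctive cause criterion" blocks all backdoor paths whenever some subset of the measured pretreatment covariates does. The difficulty in proving this is that a path left open by the selected set may be blocked by the other subset, so that a different open path has to be found.

Several routes to the result are known. Guo, Lundborg and Zhao (2022), who credit Richardson, Robins and Wang, deduce it from the theorem on inducing paths (Verma and Pearl, 1990). It also follows from the moral graph criterion of Lauritzen et al. (1990), in the manner of Tian, Paz and Pearl (1998). In both routes the open path is supplied by the cited theorem.

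The simplest direct arguments we know are those of Cohen and Parmentier (2019, Lemmas 1–3) and van der Zander, Liśkiewicz and Textor (2019, Lemma 1); see also Spirtes, Glymour and Scheines (1993) and Richardson (1996, Lemma 11). In the backdoor setting the method runs as follows. One locates the last blocked collider that leads to the treatment and then the first later one that leads to the outcome, with separate provision for when either is missing. One then joins two directed paths to the segment between these colliders. The three pieces may intersect, so a further argument is needed to obtain an open path. For this Richardson invokes a joining lemma, and van der Zander et al. rely on the equivalence of open walks and open paths. Ignorability is finally obtained from the backdoor theorem of Pearl (1995).

In this paper we replace that construction by one observation: the earliest node on any cycle has two outgoing edges on the cycle, so the cycle can be broken without leaving any node newly childless. Once all cycles are broken, at most one path remains between treatment and outcome, and its uniqueness forces it to be open. No colliders are singled out and no paths are joined, so there are no intersections to repair. The same argument leads directly to ignorability, without the backdoor theorem or the global Markov property.

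The theorem itself is not new, and neither are two of our tools. The pruned graph we start from is essentially that of the d-separation test of Darwiche (2009, Chapter 4). Our passage to ignorability combines the node splitting of Richardson and Robins (2013) with the familiar device of dividing a model into two independent parts (cf. Pearl and Dechter, 1996; Henson, Lal and Pusey, 2014). The contribution is the forest argument, which we have not seen elsewhere.

Section 2 fixes notation. Section 3 states the theorem and illustrates the argument. Section 4 records an extension with the same proof, and Section 5 concludes. Definitions are collected in Appendix 1, and the complete proofs are in Appendix 2.

## 2. Causal Diagrams and Conditional Ignorability

Let $G$ be a finite directed acyclic graph containing a treatment $A$ and an outcome $Y\ne A$. Some of its nodes may be unmeasured. As in VanderWeele and Shpitser (2011), each variable is generated by an equation $V=f_V(pa_V,\varepsilon_V)$, where $pa_V$ are the parents of $V$ and the errors $\varepsilon_V$ are mutually independent. A cause of a variable is an ancestor of it in $G$.

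The potential outcome $Y_a$ is the value of $Y$ when the constant $a$ is substituted for $A$ in the equations of the other variables. Treatment assignment is conditionally ignorable given a set $X$ if $Y_a\perp A\mid X$ for every $a$.

We write $C$ for the measured pretreatment covariates. Thus $C$ contains neither $A$, nor $Y$, nor any descendant of $A$. We assume neither faithfulness nor discreteness, and densities need not exist.

## 3. A New Proof for the Disjunctive Cause Criterion

The following is Theorem 1 of VanderWeele and Shpitser (2011).

**Theorem 1.** *In the setting of Section 2, let $S$ consist of the members of $C$ that are causes of $A$, of $Y$, or of both. Suppose some $W\subseteq C$ blocks all backdoor paths from $A$ to $Y$. Then $S$ blocks all backdoor paths from $A$ to $Y$, and $Y_a\perp A\mid S$ for every $a$.*

The proof uses one auxiliary graph $H$, obtained by keeping $A$, $Y$ and their ancestors and removing the edges that leave $W$ or $A$. We thin $H$ to a forest without disconnecting anything and without creating a sink, that is, a childless node. If the forest joined $A$ to $Y$, then from each collider on the joining path the arrows would lead to a sink. The sink could not be $A$ or $Y$, since a forest has no second route to either, and so it would lie in $W$. The path would then be open given $W$. Hence $A$ and $Y$ are disconnected in $H$, and both conclusions follow from this.

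**Example 1.** Let $G$ have the edges

$$A\leftarrow U_1\to C_1\leftarrow U_2\to Y,\qquad C_1\to Y,\qquad A\to Y,$$

with $C=\{C_1\}$. The set $S=\{C_1\}$ leaves the first displayed path open, so by Theorem 1 the set $W=\emptyset$ must fail too. However, $\emptyset$ blocks that path, and another must be found.

The graph $H$ is $G$ without $A\to Y$. Its only cycle passes through $U_2$, $C_1$ and $Y$, and the earliest of these is $U_2$. Deleting either edge out of $U_2$ gives a forest whose only path from $A$ to $Y$ is $A\leftarrow U_1\to C_1\to Y$, which is open given $\emptyset$. Deleting $C_1\to Y$ instead would have made $C_1$ a sink and left only the blocked path. This is why the forest must have no new sinks.

## 4. An Additional Covariate Selection Result

The same proof allows some covariates to be retained by design and others to be omitted. The graphical part of the next statement is known (Cohen and Parmentier, 2019, Lemmas 2 and 3).

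**Proposition 1.** *In the setting of Section 2, suppose $W\subseteq C$ blocks all backdoor paths from $A$ to $Y$, and let $I\subseteq W$. Let $R$ consist of $A$, $Y$, the members of $I$, and all their ancestors. Then every set $Z$ with $W\cap R\subseteq Z\subseteq C\cap R$ blocks all backdoor paths from $A$ to $Y$, and $Y_a\perp A\mid Z$ for every $a$.*

The choice $I=\emptyset$, $Z=C\cap R$ is Theorem 1. The choice $I=Z=W=C$ is Pearl's backdoor theorem, which is thus a by-product of the argument.

## 5. Concluding Remarks

We have shown that the guarantee for the disjunctive cause criterion rests on a fact of elementary graph theory: every finite directed acyclic graph has a spanning forest with the same components and the same sinks. A reader willing to cite the backdoor theorem, as earlier proofs do, needs only the first two steps of Appendix 2.

Some of the earlier arguments also cover mixed or cyclic graphs, which we have not treated. VanderWeele and Shpitser give their own proof, and a slightly more general statement, in an online supplement that we have not seen. Our comparison is therefore with the arguments cited in Section 1, and the result proved is their Theorem 1 as printed.

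## Appendix 1. Definitions

Paths have distinct nodes. Paths, cycles and connected components are taken without regard to the direction of the edges. A *forest* is a graph with no cycle, so it has at most one path between any two nodes. A *sink* is a node with no outgoing edge. We fix an order of the nodes of $G$ in which parents precede their children.

An interior node of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A path is *open* given a set $X$ if no non-collider is in $X$ and every collider is in $X$ or has a descendant in $X$. Otherwise $X$ *blocks* the path. A path from $A$ to $Y$ is a *backdoor path* if its first edge points into $A$.

We use two standard properties of conditional independence (Dawid, 1979). If $E\perp E'\mid T$ and $U$ is a measurable function of $(E,T)$, then

$$U\perp E'\mid T\qquad\text{and}\qquad E\perp E'\mid (T,U).\tag{1}$$

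The same holds with $E$ and $E'$ interchanged.

## Appendix 2. Proofs

### Proof of Theorem 1

Let $R$ consist of $A$, $Y$ and their ancestors, so that $W\cap R\subseteq S\subseteq R$. Let $H$ be the restriction of $G$ to $R$, with all edges leaving $W\cup\{A\}$ removed. Every node of $R$ other than $A$ and $Y$ has a child in $R$, so the sinks of $H$ lie in $W\cup\{A,Y\}$.

**Step 1: $A$ and $Y$ are disconnected in $H$.** Starting from $H$, and as long as a cycle remains, delete one of the two edges of that cycle that leave its earliest node. This disconnects nothing and creates no sink. We end with a forest $F$ that has the same components and sinks as $H$.

Suppose $F$ contains a path $\pi$ from $A$ to $Y$. No edge of $F$ leaves $A$ or $W$, so $\pi$ is a backdoor path with no non-collider in $W$. From any collider of $\pi$, follow arrows of $F$ forward until a sink is reached (possibly the collider itself). This sink is not $A$ or $Y$, because the only path in $F$ from the collider to either one runs along $\pi$ and so starts against an arrow. The sink is therefore in $W$. Thus $\pi$ is open given $W$, contrary to hypothesis.

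**Step 2: $S$ blocks all backdoor paths.** Suppose a backdoor path is open given $S$. Its colliders are in $S$ or are ancestors of $S$, so they lie in $R$. From any node of the path, following its arrows forward leads to a collider or an endpoint, so the whole path lies in $R$. Its non-colliders avoid $S\supseteq W\cap R$, so none of its edges leaves $W$. As it is a backdoor path, none leaves $A$. It is therefore a path in $H$, contrary to Step 1.

**Step 3: $Y_a\perp A\mid S$.** Substitute $a$ for $A$ on the right-hand side of every structural equation. This turns $Y$ into $Y_a$. It leaves $A$ and $S$ unchanged, since $S$ contains no descendant of $A$.

Each parent of a node $V\in R$ is either $A$, now replaced by a constant, or a member of $W\cap R\subseteq S$, or a neighbour of $V$ in $H$. By induction along the order, each $V\in R$ is now a function of the errors of its own component of $H$ and of the members of $S$ that precede it.

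Let $E$ collect the errors of the component of $A$, and let $E'$ collect all the other errors, so that $E\perp E'$. Each member of $S$ is a function of the earlier members and of just one of $E$ and $E'$. Adding the members to the conditioning set in order, (1) gives $E\perp E'\mid S$. Finally, $A$ is a function of $(E,S)$ and, by Step 1, $Y_a$ is a function of $(E',S)$. By (1), $Y_a\perp A\mid S$. ∎

### Proof of Proposition 1

Define $H$ as above from the set $R$ of the proposition. Every node of $R$ outside $I\cup\{A,Y\}$ has a child in $R$, and $I\subseteq W$, so the sinks of $H$ again lie in $W\cup\{A,Y\}$. Beyond this, Steps 1–3 use only that $R$ contains $A$, $Y$ and the ancestors of all its members, that $W\cap R\subseteq S\subseteq R$, and that $S\subseteq C$. They therefore apply with $Z$ in place of $S$. ∎
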